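# ARIES: Anchored Reward Inference for Events Sharing Reporters in Participatory Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A city agency that buys citizen reports at posted rewards wants, for each event, the least reward that attracts a desired number of reports. The PISCES framework finds these rewards by running one binary search per event, all in the same trials. This relies on the response to one event being unaffected by the rewards for the others. We ask whether the searches can still run in parallel when events compete for reporters.

We assume that trials are independent, and that raising one reward neither increases the expected count of another event nor decreases the expected total. We also assume that no event can attract more than a known multiple $\rho$ of its demand, and we allow a reward to be a lottery between two adjacent levels. We propose ARIES, an algorithm in which each event sees only its own counts. Suppose the demands can be met. Then, with probability $1-\delta$, no returned reward exceeds its optimal value, and every event receives at least $1-\varepsilon$ of its demand in expectation. With reward levels $0,\dots,K$ and total demand $D$, ARIES uses $O(\rho\varepsilon^{-2}\log^7(\rho KD/\varepsilon\delta))$ trials. The factor $\rho/\varepsilon^2$ is necessary when the availabilities of reporters may be correlated. The factor $\rho$ is necessary even for deterministic reporters, once $K\ge(2\rho+1)^3$.

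## Introduction

In participatory sensing, a requester posts a reward for each event of interest and pays everyone who reports on it. Biswas et al. (2015) study a requester who needs $d_j$ reports on event $j$ and knows nothing about the reporters. Their algorithms, STOC-PISCES and OPT-PISCES, bisect the reward range of every event at once. A single trial advances all the searches, so a city with thousands of events learns about as quickly as a city with one.

This speed comes from a modelling choice: a reporter decides on each event separately. A commuter with two spare minutes, however, may report either a pothole or a parking violation, whichever suits her better at the posted rewards. An event can then fall short because a neighbouring event is overpaying, and bisection discards the correct reward for good. *Must competing events be searched one after another, or can they still share their trials?* An answer has to address the following challenges:

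- *Misleading counts*: A low count does not show that the event's own reward is too low, however many times the trial is repeated.
- *Unknown trade-offs*: Reporters need not compare events by reward minus cost, so there is in general no convex function to minimize. A change of one level may also move all the reporters of an event elsewhere.
- *Guarantees for each event*: Small errors at many events can add up to a large error at one. A small average error does not protect every event.

**Contributions:** We show that the trials can still be shared. We propose ARIES, which recovers both guarantees sought in PISCES, namely no overpayment and nearly full demand, under competition. The assumptions are independent trials, two monotonicity conditions on expected counts, a known bound $\rho$ on the ratio of count to demand, and lotteries between adjacent levels.

The number of trials is $\rho/\varepsilon^2$ times a polylogarithm of the problem parameters (Theorem 1). If events making up a fixed small share of the demand may be missed, it does not depend on the number of events at all. To our knowledge, every earlier bound that covers this setting is polynomial in either the number of events or the number of levels.

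We also show that $\Omega(\rho/\varepsilon^2)$ trials are needed when availability may be correlated (Theorem 2). For deterministic reporters and $K\ge(2\rho+1)^3$, we show that $\Omega(\rho\log K/\log\rho)$ trials are needed (Theorem 3). Thus, up to logarithms, the worst-case cost of competition is set by the size of an event's pool of reporters relative to its demand.

## Related Work

**Noisy search schemes**: Updating a distribution over thresholds and querying its median is probabilistic bisection (Horstein 1963; Burnashev and Zigangirov 1974). Karp and Kleinberg (2007) treat noisy search over monotone probabilities. As in PISCES, the response in these works depends only on the coordinate being searched.

**Market clearing schemes**: Our two monotonicity conditions are the supply-side forms of substitutability and the law of aggregate demand (Hatfield and Milgrom 2005). Paes Leme and Wong (2017) compute Walrasian prices from aggregate demand queries for quasi-linear buyers, and Bei, Garg, and Hoefer (2019) do so for exchange markets with weak gross substitutes. Both use a number of queries that grows polynomially with the number of goods. Cole and Fleischer (2008) update each price from the demand for that good alone, as we do, at a rate that depends on elasticity bounds. We assume no such bounds.

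**Fixed-point schemes**: Order preservation together with conservation of mass gives nonexpansiveness in $\ell_1$ (Crandall and Tartar 1980). Observation 2 below is this principle, and it makes our task an $\ell_1$ fixed-point problem. With exact evaluations, such problems in dimension $m$ can be solved with $O(m^2)$ queries times a logarithmic factor (Haslebacher et al. 2025), and in polynomial time (Chen and Daskalakis 2026). The latter work is the closest in technique, since it also keeps exponential weights in each coordinate and argues through sign vectors. Halpern iteration and its stochastic version (Bravo and Contreras 2024) have bounds that grow polynomially with the diameter, which here is about $K$. Diakonikolas, Guzmán, and Martínez-Rubio (2026) prove that nearly $m$ queries are needed for general nonexpansive maps at high accuracy. ARIES avoids this barrier by using the bound $\rho$ and the tolerance $\varepsilon$ in each coordinate. Theorem 3 adapts their counting argument.

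**Adaptive learning schemes**: We borrow three further tools. These are the linear multiplicative update and its second-order analysis (Cesa-Bianchi, Mansour, and Stoltz 2007), a prior concentrated on one favoured expert (Even-Dar et al. 2008), and regularization of geometrically increasing strength (Allen-Zhu 2018).

## ARIES Framework

### System Overview

There are $m$ events, with demands $d_j\ge1$ and total demand $D=\sum_jd_j$. The levels $0,\dots,K$, with $K\ge1$, stand for equally spaced rewards from $r_{min}$ to $r_{max}$. In each trial the requester posts a vector $k$ of levels and observes the number $X_j$ of reports on each event. Given $k$, the counts are independent of the past and have means $x_j(k)$. Counts within a trial may be arbitrarily correlated.

A real vector $r\in[0,K]^m$ denotes a lottery. It is posted as $\lfloor r+u\rfloor$, with $u$ uniform on $[0,1)^m$, and $x_j(r)$ is the resulting expected count. The function $x$ is continuous.

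### Reporter Profiles

We make three assumptions.

- **(A1)** $x_j$ is non-increasing in $k_i$ for every $i\ne j$.
- **(A2)** $\sum_jx_j$ is non-decreasing in every $k_i$.
- **(A3)** $X_j\le\rho d_j$ always, for a known $\rho\ge1$.

Since changing $r_i$ changes only the $i$-th posted level, (A1) and (A2) hold for lotteries too.

As an example, let each reporter draw a capacity $q$ and a ranking of the (event, level) pairs available to her and of abstention. Higher levels of the same event rank higher. She reports on her best $q$ posted offers among those that beat abstention. Raising one level can only displace other events, and it cannot reduce her number of reports, so (A1) and (A2) hold. Unlimited capacities give the reporters of PISCES. The "normal" and "high" demands in the PISCES experiments exceed a third of the eligible reporters, which corresponds to $\rho=3$.

### System Model and Requirements

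Call $r\in[0,K]^m$ *adequate* if every event has $x_j(r)\ge d_j$ or $r_j=K$.

**Observation 1.** *There is a coordinatewise least adequate vector $r^*$. If some vector meets all the demands, then so does $r^*$.*

*Proof.* The adequate vectors form a compact set containing $(K,\dots,K)$. If $r_j\le r'_j$, then $x_j(r\wedge r')\ge x_j(r)$ by (A1), so the set is closed under coordinatewise minima. Its element with the least coordinate sum is therefore $r^*$. If $r$ meets all demands and $r^*_j=K$, then $r_j=K$ and $r^*\le r$, so $x_j(r^*)\ge x_j(r)\ge d_j$. □

Fix $\varepsilon\in(0,1/2]$. A vector $r$ **serves** event $j$ if all of the following hold:

1. $r_j\le r_j^*$;
2. $x_j(r)\ge(1-\varepsilon)d_j$, or else $r_j=K$ and $x_j(r^*)<d_j$;
3. $x_j(r)\le d_j$, or else $r_j=0$.

The exception in the second requirement arises only when the demands cannot all be met. If $r_{min}=0$ and $r$ serves every event, the first and third requirements also control the cost. The expected payment at $r$ is then at most that at any non-random level vector meeting all the demands.

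We write $\pi_j=d_j/D$, $\pi(J)=\sum_{j\in J}\pi_j$ and $\|u\|=\sum_j\pi_j|u_j|$. We also put $B=\rho+1$ and $\operatorname{sgn}0=0$.

## Incentive Strategy

We first remove the boundary cases by allowing levels outside $[0,K]$. To run a trial at any $r\in\mathbb R^m$, draw $k=\lfloor r+u\rfloor$, post $k$ clipped to $[0,K]$, and record

$$Y_j=\begin{cases}0&k_j<0,\\ X_j&0\le k_j\le K,\\ X_j+d_j&k_j>K.\end{cases}$$

The means $y_j(r)$ still satisfy (A1) and (A2). Indeed, a step of $k_i$ outside $[0,K]$ can only increase $y_i$ and changes nothing else. For a step inside, $\sum_jy_j$ equals $\sum_jx_j-\sum_{j:k_j<0}x_j$ plus a constant, and the subtracted terms do not increase.

Define the normalized surplus and its mean by

$$G_j=Y_j/d_j-(1-\varepsilon/2),\qquad h_j(r)=\mathbb E\,G_j.$$

Then $G_j\ge-1$ and $|G_j|+\varepsilon/4\le B$. Moreover, $h_j(r)<0$ if $r_j\le-1$, and $h_j(r)>0$ if $r_j\ge K+1$.

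A single count can mislead, but the counts cannot mislead in aggregate.

**Observation 2.** *Let $\sigma\in[-1,1]^m$ satisfy $\sigma_j=\operatorname{sgn}(r_j-r'_j)$ whenever $r_j\ne r_j'$, and write $\sigma=\sigma^+-\sigma^-$ for its positive and negative parts. Then*

$$\sum_j\pi_j\sigma_j^+\big(h_j(r)-h_j(r')\big)\ge0,\qquad \sum_j\pi_j\sigma_j^-\big(h_j(r')-h_j(r)\big)\ge0.\tag{1}$$

*In particular, $\sum_j\pi_j\sigma_j(h_j(r)-h_j(r'))\ge0$. Furthermore,*

$$\|h(r)-h(r')\|\le2B\|r-r'\|.\tag{2}$$

*Proof.* Suppose $r\ge r'$ on a set $J$ and $r\le r'$ off $J$. Move from $r'$ to $r$ by first raising the coordinates in $J$ and then lowering the others. In the first move the total does not fall and no $y_j$ with $j\notin J$ rises, so $\sum_{j\in J}y_j$ does not fall. In the second move no $y_j$ with $j\in J$ falls. Averaging over $J=\{j:\sigma_j>t\}$, for $t\in(0,1)$, gives the first inequality. The second is symmetric.

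Raising $r_i$ by $t$ changes $k_i$ with probability at most $t$, so it raises $y_i$ by at most $Bd_it$. By (A1) and (A2), the other means fall by at most as much in total. Changing one coordinate at a time gives (2). □

The algorithm runs $P$ phases, each with $L$ stages of $T$ trials. Within a stage, every event performs probabilistic bisection. Two terms are added to its feedback.

- A pull towards a *centre* $c_j$ turns (1) into progress in distance. Its strength doubles from stage to stage, so each stage works at half the scale of the last.
- A constant pull towards an *anchor* $a_j$, fixed during the phase, holds in place the events that are nearly correct. The learning error is then proportional to the violation that remains, and each phase halves that violation.

Given $\alpha\in(0,1)$, put $P=\lceil\log_2(16B/\varepsilon\alpha)\rceil$ and $\Delta=\varepsilon/(8P)$. Let $L$ be the least positive integer with $2^L\ge128LB(K+2)/\Delta$. Set

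$$\beta=\frac1{32L},\quad\lambda=\beta\Delta,\quad\eta=\frac{\lambda}{24B},\quad\gamma=\frac{2^{-P}}{240L},$$

$$\Gamma=\gamma\mathbb Z\cap[-1,K+1],\quad\Lambda=\ln\frac{|\Gamma|}{\gamma},\quad T=\Big\lceil\frac{4\Lambda}{\lambda\eta}\Big\rceil.$$

**Algorithm 1** ARIES for an event $j$ (all events run in the same trials)

```
Input: K, ρ, ε, α, d_j.
Set a_j ← 0.
for p = 1,…,P do
    Set τ ← 2pΔ and c_j ← a_j.
    for ℓ = 1,…,L do
        Set μ ← 2B·2^(ℓ−L).
        Let φ_j(u) be μ(u − c_j) clipped to [−B, B].
        Set w_j(θ) ← γ/|Γ| + (1−γ)·1[θ = a_j] for all θ in Γ.
        for t = 1,…,T do
            r_j ← least θ in Γ with w_j(≤ θ) ≥ 1/2.
            σ_j(θ) ← +1 for θ < r_j, and −1 for θ > r_j.
            σ_j(r_j) ← (w_j(> r_j) − w_j(< r_j)) / w_j(r_j).
            Run the system trial with r_j and compute G_j.
            F_j ← G_j + φ_j(r_j) + τ·sgn σ_j(a_j).
            Update w_j(θ) ← w_j(θ)(1 + η σ_j(θ) F_j) for all θ.
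        end for
        Update c_j ← c_j + (average of φ_j(r_j) in this stage)/μ.
    end for
    Update a_j ← a point of Γ nearest to c_j.
end for
Return a_j clipped to [0, K].
```

Since $r_j$ is a median, $|\sigma_j(r_j)|\le1$. Also $\sum_\theta w_j(\theta)\sigma_j(\theta)=0$, and $\tau\le\varepsilon/4$ gives $|F_j|\le2B$. Hence $w_j$ remains a positive probability vector. Each new centre is an average of points between $c_j$ and $r_j$, so it stays in $[-1,K+1]$.

**Theorem 1.** *Under (A1)–(A3), ARIES uses*

$$O\big(\rho\,\varepsilon^{-2}\log^7(\rho K/\varepsilon\alpha)\big)$$

*trials, and the set $J$ of events not served by its output satisfies $\mathbb E\,\pi(J)\le\alpha$. In particular, with $\alpha=\delta/D$, every event is served with probability at least $1-\delta$.*

*Proof.* The number of trials is $PLT=O(B\varepsilon^{-2}P^3L^3\Lambda)$, and each of $P$, $L$ and $\Lambda$ is $O(\log(\rho K/\varepsilon\alpha))$.

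For the guarantee, let $a^p$ be the vector of anchors after phase $p$, and define the violation

$$R_p=\big\|(|h(a^p)|-2p\Delta)_+\big\|,$$

with absolute values and positive parts taken coordinatewise. In Steps 1–3 we fix a phase $p$ and condition on the history before it. We write

$$a=a^{p-1},\quad\tau=2p\Delta,\quad f_j=(|h_j(a)|-\tau+2\Delta)_+,\quad R=R_{p-1}=\|f\|.$$

**Step 1: the target of a stage.** Consider a stage with centre $c$ and slope $\mu$. We claim that there are $z\in[-1,K+1]^m$ and $s\in[-1,1]^m$ such that

$$h(z)+v+\tau s=0,\qquad v:=\mu(z-c),\qquad s_j=\operatorname{sgn}(z_j-a_j)\ \text{ if }z_j\ne a_j.\tag{3}$$

If the values $h_j$ are held fixed, (3) determines each $z_j$ uniquely and continuously by soft thresholding. As $h$ is bounded and continuous, Brouwer's theorem gives a solution in $\mathbb R^m$. If $z_j$ were outside $[-1,K+1]$, the three terms in (3) would have the same strict sign, which is impossible. Note that

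$$|v_j|\le B,\qquad|h_j(z)|\le\tau+|v_j|.\tag{4}$$

Call $A=\{j:\tau|s_j|>\tau-\Delta\}$ the *active* events. This set contains $Z=\{j:z_j\ne a_j\}$. We show that

$$\Delta\,\pi(A)\le R+\|v\|.\tag{5}$$

Apply Observation 2 to $(z,a)$, with $\sigma_j=s_j$ on $Z$ and $\sigma_j=-\operatorname{sgn}(h_j(z)-h_j(a))$ off $Z$. On $Z$ we have $s_jh_j(z)\le-\tau+|v_j|$ and $-s_jh_j(a)\le\tau-2\Delta+f_j$. Therefore

$$2\Delta\,\pi(Z)+\sum_{j\notin Z}\pi_j|h_j(z)-h_j(a)|\le\sum_{j\in Z}\pi_j(|v_j|+f_j).$$

For $j\in A\setminus Z$, equation (3) gives $\tau-\Delta<|h_j(z)|+|v_j|$, and hence

$$\Delta\le|h_j(z)-h_j(a)|+|v_j|+f_j.$$

Multiplying these inequalities by $\pi_j$ and combining them with the preceding display proves (5).

Next, let $(z',s',v')$ solve (3) for another centre $c'$ and slope $\mu'$, with the same $a$ and $\tau$. Then

$$\|v'\|\le\|v\|+2\mu'\|z-c'\|.\tag{6}$$

To see this, take $\sigma=\operatorname{sgn}(z'-z)$. We have $\sigma_j(s'_j-s_j)\ge0$, so Observation 2 and (3) give $\sum_j\pi_j\sigma_j(v_j-v_j')\ge0$. Put $v''=\mu'(z-c')$, so that $v'-v''=\mu'(z'-z)$. Then

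$$\|v'-v''\|=\sum_j\pi_j\sigma_j(v'_j-v''_j)\le\sum_j\pi_j\sigma_j(v_j-v_j'')\le\|v\|+\|v''\|,$$

and (6) follows from the triangle inequality.

**Step 2: a stage approaches its target.** Let $c^+$ be the centre produced by the stage, and put $\xi=15B\gamma$. We show that, given the history before the stage,

$$\mu\,\mathbb E\|c^+-z\|\le2\beta(R+\|v\|)+\xi.\tag{7}$$

Round each $z_j$ away from $a_j$ to a point $\hat z_j\in\Gamma$, keeping $\hat z_j=a_j$ if $z_j=a_j$. By (2), $\|h(\hat z)-h(z)\|\le2B\gamma$. We track the potential

$$\Phi=\sum_j\pi_j\ln w_j(\hat z_j).$$

It is never positive. Since $\hat z_j=a_j$ off $A$, it starts at no less than $-\Lambda\pi(A)-2\gamma$.

Consider one trial, run at $r$, and take expectations over this trial only. Write

$$\sigma_j=\sigma_j(\hat z_j),\qquad b_j=\operatorname{sgn}\sigma_j(a_j),\qquad q_j=|\varphi_j(r_j)-v_j|.$$

The vector $\sigma$ is admissible in Observation 2 for $(r,\hat z)$. Let $U,U'\ge0$ be the two sums in (1) for this pair. Because $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\eta|F_j|\le\lambda/12$, the change in potential satisfies

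$$\frac{\mathbb E[\Phi_{\rm new}-\Phi]}{\eta}\ge\sum_j\pi_j\sigma_j\mathbb EF_j-\frac\lambda{12}\sum_j\pi_j|\sigma_j|\,\mathbb E|F_j|.\tag{8}$$

By (3),

$$\mathbb EF_j=\big(h_j(r)-h_j(z)\big)+\big(\varphi_j(r_j)-v_j\big)+\tau(b_j-s_j).$$

We bound the contribution of each term to the first sum in (8).

- The first term contributes at least $U+U'-2B\gamma$.
- By (4), $v_j=\varphi_j(z_j)$. The function $\varphi_j$ is non-decreasing and $\mu$-Lipschitz, with $\mu\le2B$. Hence $\sigma_j(\varphi_j(r_j)-v_j)\ge q_j-2\mu\gamma$, and the second term contributes at least $\|q\|-4B\gamma$.
- If $z_j=a_j$, then $\sigma_jb_j=|\sigma_j|$, so $\tau\sigma_j(b_j-s_j)\ge\tau(1-|s_j|)|\sigma_j|$. This is non-negative, and it is at least $\Delta|\sigma_j|$ for $j\notin A$. If $z_j>a_j$, then $s_j=1$. In that case either $b_j=1$, or $r_j\le a_j<\hat z_j$ and $\sigma_j=-1$, so the product is again non-negative. The case $z_j<a_j$ is symmetric. Thus the third term contributes at least $\Delta\sum_{j\notin A}\pi_j|\sigma_j|$.

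For the second sum in (8), use $|G_j|\le G_j+2$, then (4) and $2\tau\le1$:

$$\mathbb E|F_j|\le h_j(r)+2+q_j+|v_j|+\tau\le\big(h_j(r)-h_j(z)\big)+3+q_j+2|v_j|.$$

Consequently

$$\sum_j\pi_j|\sigma_j|\,\mathbb E|F_j|\le U-U'+2B\gamma+3\sum_j\pi_j|\sigma_j|+\|q\|+2\|v\|.$$

Substitute these bounds into (8). The coefficients of $U$ and $U'$ are positive, so these terms may be dropped. Since $\lambda/4\le\Delta$, the terms in $|\sigma_j|$ for $j\notin A$ may be dropped as well. What remains gives

$$\frac{\mathbb E[\Phi_{\rm new}-\Phi]}{\eta}\ge\frac{\|q\|}2-\frac\lambda4\pi(A)-\frac\lambda6\|v\|-7B\gamma.$$

Now sum over the $T$ trials and take expectations over the whole stage. Using the bounds on $\Phi$ and $\eta T\ge4\Lambda/\lambda$, we obtain

$$\frac1T\sum_t\mathbb E\|q^t\|\le\lambda\pi(A)+\frac\lambda3\|v\|+15B\gamma.$$

By (5), the right side is at most $2\beta(R+\|v\|)+\xi$. Finally, $\mu(c_j^+-z_j)$ is the average of $\varphi_j(r_j)-v_j$ over the stage. Hence $\mu\|c^+-z\|\le\frac1T\sum_t\|q^t\|$, which proves (7).

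**Step 3: a phase halves the violation.** Index the quantities of stage $\ell$ by $\ell$, let $c^{L+1}$ be the final centre, and put $W_\ell=R+\mathbb E\|v^\ell\|$.

In the first stage $c^1=a$, so $v^1$ vanishes off $A$. The choice of $L$ gives $\mu_1(K+2)\le\lambda$. By (5), $\|v^1\|\le\lambda\pi(A)\le\beta W_1$, and so $W_1\le R/(1-\beta)\le(1+8\beta)R$.

Since $\mu_{\ell+1}=2\mu_\ell$, inequalities (6) and (7) give

$$W_{\ell+1}\le W_\ell+4\mu_\ell\,\mathbb E\|z^\ell-c^{\ell+1}\|\le(1+8\beta)W_\ell+4\xi.$$

As $8\beta L=1/4$, it follows that $W_L\le e^{1/4}(R+4L\xi)$.

The new anchor is within $\gamma$ of $c^{L+1}$ in each coordinate, and $\mu_L=2B$. By (2) and (4),

$$R_p\le\|v^L\|+2B\|a^p-z^L\|\le\|v^L\|+\mu_L\|c^{L+1}-z^L\|+2B\gamma.$$

Apply (7) once more, and use $(1+2\beta)e^{1/4}\le\frac{17}{16}e^{1/4}<\frac32$. This yields

$$\mathbb ER_p\le(1+2\beta)W_L-R+2\xi\le\tfrac12R_{p-1}+8L\xi.$$

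Since $R_0\le B$, iterating over the phases gives, unconditionally,

$$\mathbb ER_P\le2^{-P}B+16L\xi=2^{1-P}B\le\varepsilon\alpha/8.\tag{9}$$

**Step 4: small violation means that events are served.** Now let $a=a^P$, and let $\bar r$ be the output. Define $r^+_j=K+1$ if $x_j(r^*)<d_j$, and $r^+_j=r^*_j$ otherwise. Clipping $r^+$ gives $r^*$, so $h_j(r^+)\ge\varepsilon/2$ for all $j$. Put

$$J_1=\{j:|h_j(a)|\ge\varepsilon/2\},\qquad J_2=\{j:a_j>r_j^+\}.$$

Since $2P\Delta=\varepsilon/4$, we have $R_P\ge\pi(J_1)\varepsilon/4$. By (1), $\sum_{j\in J_2}\pi_jh_j(a)\ge\pi(J_2)\varepsilon/2$, so also $R_P\ge\pi(J_2)\varepsilon/4$. With (9), this gives $\mathbb E\,\pi(J_1\cup J_2)\le\alpha$.

Let $j\notin J_1\cup J_2$. Then $\bar r_j\le r^*_j$ and $(1-\varepsilon)d_j<y_j(a)<d_j$.

- If $a_j\le K$, then $x_j(\bar r)\ge y_j(a)$. Otherwise $r_j^+=K+1$, so $\bar r_j=K$ and $x_j(r^*)<d_j$.
- If $a_j\ge0$, then $x_j(\bar r)\le y_j(a)$. Otherwise $\bar r_j=0$.

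Hence $j$ is served. The last claim of the theorem follows from Markov's inequality, because every $\pi_j\ge1/D$. □

**Optimality of ARIES:** Informally, Theorem 1 says that competing events can be searched together without exchanging any information. They need only a common schedule. The next result shows that the leading factor $\rho/\varepsilon^2$ cannot be improved, even for one event. Its proof is the standard two-point argument.

**Theorem 2.** *Let $\rho\ge2$ be an integer and let $m=1$. An algorithm that uses at most $n$ trials, and serves the event with probability at least $3/4$ on every instance satisfying (A1)–(A3), has $n\ge\rho/(16\varepsilon^2)$.*

*Proof.* Take $d_1=1$ and $\rho$ reporters who travel together. At any positive level they all report. At level $0$ they all report with probability $p$, and otherwise none does.

If $p=1/\rho$, then $r^*=0$ and the output must be $0$. If $p=(1-2\varepsilon)/\rho$, the output $0$ does not serve the event. The two laws of the transcript are therefore at total variation distance at least $1/2$. Each trial contributes at most $4\varepsilon^2/(\rho-1)\le8\varepsilon^2/\rho$ to the Kullback–Leibler divergence of the second law from the first. Pinsker's inequality gives $8n\varepsilon^2/\rho\ge1/2$. □

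## Analytical Evaluation

We report no simulations. Instead, we analyse a family of noise-free instances that isolates the effect of competition.

### Set-up

There are $m\ge2$ events of demand $1$ and $m$ reporters, so (A3) holds with $\rho=m$. All reporters share an unknown cost vector $\kappa\in\{0,\dots,K\}^m$. At posted levels $k$, let $M$ be the set of events with the largest surplus $k_j-\kappa_j$, or let $M=\emptyset$ if every surplus is negative.

Reporter $i$ reports on event $i$ if $i\in M$, and otherwise on the first event of $M$. She abstains if $M$ is empty. These are ranking reporters of capacity one, so (A1) and (A2) hold. Posting $\kappa$ meets every demand exactly.

### Results and Insights

**Comparison with STOC-PISCES and OPT-PISCES.** Let $m=2$ and $\kappa=(0,1)$, and let $K\ge4$ be even. Both algorithms begin at $(K/2,K/2)$, where both reporters choose event 1. Both then discard the lower half of the range for event 2 and return a level above $K/2$ for it, although level $1$ suffices. Their guarantee against overpayment thus does not extend to competing events. With probability $1-\delta$, ARIES returns a vector that is at most $(0,1)$ and serves both events.

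**Scalability with the pool of reporters.** For deterministic reporters without competition, OPT-PISCES needs about $\log_2K$ trials whatever the value of $\rho$. Competition changes this.

**Theorem 3.** *Let $m=\rho\ge2$. An algorithm that uses at most $n$ trials, and serves every event with probability at least $3/4$ on each instance above, has*

$$n\ge\rho\,\frac{\ln(K+1)}{\ln(2\rho+1)}-\rho-1.$$

*This is $\Omega(\rho\log K/\log\rho)$ when $K\ge(2\rho+1)^3$.*

*Proof.* If $r$ serves every event, then $r\le r^*\le\kappa$ and every $x_j(r)$ is positive. The latter forces $r_j>\kappa_j-1$. Hence $\lceil r\rceil=\kappa$, and the algorithm identifies $\kappa$.

Fix the algorithm's randomness, including its lotteries, and reveal to it the set $M$ of each trial, which determines the counts. We count the possible transcripts, following Diakonikolas, Guzmán, and Martínez-Rubio (2026).

Join two events once they have appeared in a common set $M$. Within a connected component, all differences of costs are determined by the history. The next set $M$ is therefore determined by one of its members from each component that it meets. Write down these members and mark the last one, using a separate symbol when $M=\emptyset$. The alphabet has $2m+1$ symbols.

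A trial that takes $q$ symbols reduces the number of components by $q-1$, so the whole transcript takes fewer than $n+m$ symbols. After padding, there are at most $(2m+1)^{n+m}$ transcripts, and each identifies at most one $\kappa$. Averaging over a uniform $\kappa$ and over the algorithm's randomness gives $\frac34(K+1)^m\le(2m+1)^{n+m}$. Taking logarithms proves the bound. □

Some restriction such as (A3) is therefore needed for Theorem 1. When every event can attract all the reporters, the number of trials must grow linearly with the number of events, up to logarithmic factors.

## Conclusions and Future Work

This paper showed that the parallel reward search of PISCES can be carried over to events that compete for reporters. Under (A1)–(A3), with independent trials and lotteries between adjacent levels, ARIES serves every event with high probability. Its number of trials is $\rho/\varepsilon^2$ times a polylogarithmic factor, and this dependence on $\rho$ and $\varepsilon$ is optimal up to logarithms.

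The constants and the seventh power of the logarithm are too large for deployment as stated, and we have not tried to optimize them. The guarantees concern expected counts at the returned rewards, and the payments made during the search are not minimized. Two questions remain open. Can the dependence on $K$ be reduced to the single logarithm of binary search? And can deterministic reporters be handled with a better dependence on $\varepsilon$, while the dependence on the number of events stays polylogarithmic?
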